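\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spread}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Fish}{\mathsf{Fish}}
\newcommand{\Supp}{\mathsf{Support}}

\title{Stability Splits: Replicability and Privacy for Quantum Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On classical data, approximate differential privacy and replicability are equivalent up to a quadratic change in sample size~\cite{BGH23}. We show that when the samples are copies of a quantum state, this equivalence holds for pure differential privacy and fails for approximate differential privacy.

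Every purely private measurement on $n$ copies, however entangled, can be turned into a replicable one on $O(n^2)$ copies, independently of the dimension. The converse holds with overhead polynomial in $n$ and the number of qubits. In contrast, some tasks on $q$ qubits can be solved with $(1,\delta)$-privacy from $O(\log(1/\delta))$ copies, but need $2^{\Omega(q)}$ copies to be solved replicably.

Approximate privacy is in fact a very weak constraint on pure states. We give an efficient channel that privately releases $m$ intact copies of an unknown pure state from $O(m+\sqrt{m/\delta})$ copies, and prove this optimal. Consequently, given quantum examples, every class of bounded VC dimension is privately learnable with $\delta=O(1/n^2)$, while replicable learning still requires bounded Littlestone dimension. The threshold $\delta=\Theta(1/n^2)$ is sharp. We also show that for quantum data, unlike classical data, $\delta$ cannot be amplified at logarithmic cost.
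\end{abstract}

\section{Introduction}

An analysis is \emph{replicable} if running it again on fresh data returns the same answer~\cite{ILPS22,GKM21}. It is \emph{differentially private} if no single record has much effect on the distribution of its answer~\cite{DMNS06}. Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, and Sorrell~\cite{BGH23} proved that these two constraints permit the same statistical tasks. A $(0.1,c/n^3)$-private algorithm with $n$ samples and a finite output space yields a replicable one with $O(n^2)$ samples, and a replicable algorithm yields an $(\eps,\delta)$-private one at the cost of a factor $O(\log(1/\delta)/\eps)$.

Both constraints make sense when the data are quantum, as when two laboratories measure copies of the same state or a learner receives quantum examples~\cite{BJ99}. A dataset is then a state on $n$ registers, which we call \emph{records}, and an algorithm is a measurement of them.

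\begin{definition}
A measurement $\A(\cdot\,;r)$ on $n$ records, with a classical random seed $r$, is \emph{$\rho$-replicable} if for every state $\sigma$, two runs with the same seed on separate copies of $\sigma^{\otimes n}$ agree with probability at least $1-\rho$.
\end{definition}

\begin{definition}[cf.~\cite{ZY17,AR19,HRF23}]\label{def:dp}
Two states $\omega,\omega'$ are \emph{neighbors} if they become equal after some record $i$ is traced out. A channel $\A$ is \emph{$(\eps,\delta)$-DP} if for all neighbors on the $n$ records and all tests $0\preceq T\preceq I$,
\[
\tr(T\A(\omega))\le e^\eps\tr(T\A(\omega'))+\delta .
\]
It is \emph{completely $(\eps,\delta)$-DP} if this also holds when $\omega$, $\omega'$ and $T$ extend to a reference system held by the adversary. Privacy is \emph{pure} if $\delta=0$ and \emph{approximate} otherwise.
\end{definition}

The proof in~\cite{BGH23} has a step that costs time but no data. Having seen its sample, the algorithm writes down its entire output distribution and applies correlated sampling to it. This step is unavailable for quantum data, since a measurement returns one outcome and may destroy the sample in doing so. \emph{Is the equivalence of privacy and replicability a fact about stability, or a fact about classical data?}

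\subsection{Our Main Results}

The answer depends on whether $\delta=0$. Table~\ref{tab:summary} summarizes our results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Classical data & Quantum data\\
\midrule
Pure DP to replicability & $n\mapsto n^2$ & $n\mapsto n^2$ (Thm.~\ref{thm:dp2rep})\\
Approximate DP to replicability & $n\mapsto n^2$ & no bound in $n$ (Thm.~\ref{thm:sep})\\
Amplifying $\delta$ & $n\mapsto n^2\log(1/\delta)$ & can cost $\delta^{-\Omega(1)}$ (Cor.~\ref{cor:amp})\\
Making any $m$-sample algorithm private & $m/\delta$ & $\sqrt{m/\delta}+m$ for pure states (Thm.~\ref{thm:release})\\
Private learning, $n^{-2}\ll\delta\ll n^{-1}$ & Littlestone dimension & VC dimension (Cor.~\ref{cor:learn})\\
\bottomrule
\end{tabular}
\caption{Here $\eps$, $\rho$ and the failure probability are constants. The first three classical entries are from~\cite{BGH23}, and the fourth is subsampling. For the fifth see~\cite{ALMM19,BLM20} and Lemma~\ref{lem:classical}.}
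\label{tab:summary}
\end{table}

\subsubsection{Equivalences}

We prove that pure differential privacy and replicability are equivalent for every quantum statistical task with a finite output space. An $(\eps,0)$-DP measurement on $n$ records gives a $\rho$-replicable one on $O(n+\eps^2n^2/\rho^2)$ records (Theorem~\ref{thm:dp2rep}). The bound depends on neither the dimension nor the number of outcomes, and the measurement may be entangled across all records. Conversely, a replicable measurement on $n$ records of $q$ qubits gives a purely private one on $O(n^2q)$ records (Theorem~\ref{thm:rep2dp}).

The main tool is a form of correlated sampling that runs on the quantum state itself, without a description of the distribution being sampled (Theorem~\ref{thm:cs}). As in the classical case, it need not be computationally efficient.

\subsubsection{Separating Stability: Pure States Can Be Released Privately}

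For approximate privacy we prove a general possibility theorem. There is an efficient, completely $(\eps,\delta)$-DP channel that takes
\[
n=O\!\left(\frac{m+\log(2/\delta)}{\eps}+\sqrt{\frac{m}{\eps\delta}}\right)
\]
copies of an unknown pure state $\psi$ and, with probability $0.99$, outputs $\psi^{\otimes m}$ exactly (Theorem~\ref{thm:release}). Any algorithm can then be run on the output. Privacy holds for all inputs, including mixed and entangled ones; purity is used only for accuracy.

The square-root term is optimal in every parameter (Theorem~\ref{thm:opt}). The dependence on $\delta$ also survives a constant amount of noise, since we can release the top eigenvector of any state whose top eigenvalue is at least $2/3$ (Theorem~\ref{thm:noisy}).

The usual condition for approximate privacy to be meaningful is $\delta\ll1/n$, which forbids publishing a random record. Our channel meets it as soon as $n\gg m$. This has three consequences.

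\paragraph{Private learning from quantum examples.} Without privacy, quantum examples save only a constant factor in PAC learning~\cite{AdW18}. With privacy the saving is unbounded. Every class of VC dimension $v$ can be learned from $n\ge Cv$ quantum examples with $(1,Cv/n^2)$-DP, and efficient learners stay efficient (Corollary~\ref{cor:learn}). In particular, thresholds can be learned with no dependence on the size of the domain.

\paragraph{A sharp threshold for the Littlestone barrier.} There is a constant $c>0$ such that $(1,c/n^2)$-DP learning from quantum examples requires bounded Littlestone dimension. So does replicable learning (Theorem~\ref{thm:ldim}). Privacy and replicability therefore already differ for PAC learning.

\paragraph{No amplification of $\delta$.} There are tasks that can be solved from $n$ records with $\delta=2^{-\Omega(n)}$, but need $2^{\Omega(n)}$ records once $\delta$ is cubed (Corollary~\ref{cor:amp}).

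\medskip
As always in differential privacy, what is protected is the contribution of one record. The state $\psi$ plays the role of the population and is not hidden.

\subsubsection{Separating Stability: Barriers to Replicability}

Making $\delta$ smaller does not restore the equivalence. We give a task on $q$-qubit records that has an efficient $(\eps,\delta)$-DP algorithm on $O(\log(2/\delta)/\eps)$ records for \emph{every} $\delta>0$. Replicable algorithms need $\Omega(2^{q/2})$ records for it, and purely private ones need $\Omega(2^{q/4})$ (Theorem~\ref{thm:sep}). With larger records the separation holds for complete privacy as well. These bounds are unconditional.

\subsection{Overview of Proofs}

\paragraph{Correlated sampling without a description.} Classical correlated sampling reads shared random pairs $(y,t)$ and stops at the first one with $p_y\ge t$. For a measurement with effects $E_y$ we cannot evaluate $p_y=\tr(E_y\omega)$. We instead \emph{measure} whether the observable $E_y$ is at least $t$. This may take exponentially many measurements of one state. Their total error is nonetheless controlled by $\sum_y\tr(\omega|E_y-p_yI|)$, which we call the spread.

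\paragraph{Pure privacy implies small spread.} We need each $E_y$ to concentrate multiplicatively on product states. To show this we compare its arithmetic and harmonic means, averaging out one record at a time. The partial harmonic mean is operator monotone, so it preserves the privacy constraints on the remaining records. Each step loses only a factor $\cosh^2\eps$.

\paragraph{Symmetrization squares $\delta$.} Suppose $u-1$ records hold $\psi$ and one holds an orthogonal state $\ket x$. A random record equals $\ket x$ with probability $1/u$. Now first project onto the symmetric subspace. The projection succeeds with probability $1/u$, and it spreads $\ket x$ over all positions, so $\ket x$ is released with probability $1/u^2$. An identity in the group algebra of the symmetric group extends this calculation to every input. Subsampling then hides whether the projection succeeded.

\paragraph{The exponential separation.} Fourier sampling after a random change of signs gives an outcome correlated with the input. For any fixed input, all but a tiny fraction of outcomes have a bounded likelihood ratio, and approximate privacy asks for nothing more. On the other hand, two runs of any measurement on the same random phase state agree about as rarely as two runs on unrelated states.

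\subsection{Further Discussion of Related Work}

Connections between privacy and replicability for classical data appear in~\cite{GKM21,BGH23,KKMV23}. Recent work gives near-optimal composition for replicability~\cite{BBE26} and a common information-theoretic route to lower bounds for both notions~\cite{FLT26}. We follow the outline of~\cite{BGH23} in Section~\ref{sec:equiv}, and Theorem~\ref{thm:rep2dp} is a direct adaptation of the classical reduction. We know of no earlier general reduction or separation between privacy and replicability for quantum data.

Aaronson and Rothblum~\cite{AR19} related quantum privacy to gentle measurement, and showed that private \emph{product} measurements are $O(\eps\sqrt n)$-gentle on product states; see~\cite{BJS26} for the local setting. Their neighbors differ by a channel on one record, which agrees with Definition~\ref{def:dp} up to constant factors in the parameters. Arunachalam, Grilo, and Yuen~\cite{AGY20} obtained private learners for quantum examples from quantum statistical queries. Arunachalam, Quek, and Smolin~\cite{AQS21} related private learning to online learning and to a notion of stability in particular quantum learning models.

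Our proofs use several known ideas. Testing many hypotheses on one state is the basis of sequential decoding~\cite{Gao15} and threshold search~\cite{BO21}. The quantum correlated sampling lemma of~\cite{DSV15} solves a different problem, in which the parties have classical descriptions of their states. The one-record step of Lemma~\ref{lem:conc} is the operator Kantorovich inequality~\cite{MO90}. Barenco et al.~\cite{BBD97} proposed symmetrization as a way to suppress errors, and using swaps with copies of $\sigma$ to simulate $\sigma$ underlies quantum principal component analysis~\cite{LMR14}. What we add to these two procedures is a worst-case privacy guarantee. Finally, our separating task is a variant of Aaronson's Fourier Fishing~\cite{Aar10}, and Lemma~\ref{lem:agree} is an analogue, for phase states, of the lower bound for distributed inner product estimation~\cite{ALL22}.

\subsection{Open Problems}

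Our results leave two variants of the definition undecided.
\begin{enumerate}
\item Does \emph{complete} privacy imply replicability when $\delta$ is negligible in the number of qubits per record? Our separation for complete privacy uses records of at least $1/\delta$ qubits.
\item Does Theorem~\ref{thm:dp2rep} hold if pure privacy is assumed only on product inputs?
\end{enumerate}

\section{Preliminaries}

All Hilbert spaces and output spaces are finite. We take $0<\eps\le1$ for quantum algorithms. A measurement is described by effects $E_y\succeq0$ with $\sum_yE_y=I$. Trace distance is $\frac12\|\cdot\|_1$.

\begin{definition}
A \emph{quantum statistical task} is a set of pairs $(\sigma,G_\sigma)$, where $\sigma$ is a state of one record and $G_\sigma\subseteq\Y$. An algorithm solves it with $n$ records and failure probability $\beta$ if, for each pair, its output on $\sigma^{\otimes n}$ lies in $G_\sigma$ with probability at least $1-\beta$.
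\end{definition}

\subsection{Operator Inequalities}

We write $X\preceq_\delta Y$ if $X\preceq Y+\Delta$ for some $\Delta\succeq0$ with $\tr\Delta\le\delta$. To prove complete privacy it suffices to show $\A(\omega)\preceq_\delta e^\eps\A(\omega')$ for neighbors that include a reference. The reference is never traced out, and we omit it from the notation.

For $\omega\succeq0$, $\kappa>0$, and any operators $A,B,K_j$, expanding a square gives
\begin{align}
(A+B)\omega(A+B)^\dagger&\preceq(1+\kappa)A\omega A^\dagger+(1+1/\kappa)B\omega B^\dagger,\label{eq:split}\\
(\E_jK_j)\,\omega\,(\E_jK_j)^\dagger&\preceq\E_j[K_j\omega K_j^\dagger].\label{eq:convex}
\end{align}

\begin{lemma}[Quantum union bound~\cite{Gao15}]\label{lem:gao}
Let $P_1,\dots,P_J$ be projectors with $\tr(P_j\omega)=1-e_j$. If the measurements $\{P_j,I-P_j\}$ are applied to $\omega$ in sequence, all of them accept with probability at least $1-4\sum_je_j$.
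\end{lemma}

\subsection{Differential Privacy}

Both forms of privacy are preserved by post-processing. We need two further facts.

\begin{lemma}[Disjoint blocks]\label{lem:blocks}
Split the records into disjoint blocks.
\begin{enumerate}
\item Applying a completely $(\eps,\delta)$-DP channel to each block is completely $(\eps,\delta)$-DP.
\item Applying an $(\eps,\delta)$-DP measurement to each block is $(\eps,\delta)$-DP.
\item Applying any measurement to each block, followed by a classical $(\eps,\delta)$-DP algorithm on the list of outcomes, is $(\eps,\delta)$-DP.
\end{enumerate}
\end{lemma}
\begin{proof}
First process the blocks that do not contain the changed record. For (1), regard their outputs as part of the reference. For (2) and (3), their outcomes have the same law under both inputs. Conditioned on these outcomes, the two states of the remaining block are neighbors, and the two lists differ in at most one entry.
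\end{proof}

\begin{lemma}[Small perturbations]\label{lem:hybrid}
Let $\A$ be an $(\eps,\delta)$-DP measurement on $n$ records, and let $\sigma,\sigma'$ have trace distance $\theta\le1/(\eps n)$. For every $O\subseteq\Y$,
\[
\Pr[\A(\sigma^{\otimes n})\in O]\le e^2\left(\Pr[\A(\sigma'^{\otimes n})\in O]+\delta/\eps\right).
\]
\end{lemma}
\begin{proof}
Change the records from $\sigma'$ to $\sigma$ one at a time. With the other records fixed, the probability of $O$ is $\tr(F\tau)$ for an effect $F$, where $\tau$ is the state of the changing record. Privacy gives $\lambda_{\max}(F)\le e^\eps\lambda_{\min}(F)+\delta$. Hence
\[
\tr(F\sigma)\le\tr(F\sigma')+\theta\,(\lambda_{\max}(F)-\lambda_{\min}(F))\le(1+2\eps\theta)\tr(F\sigma')+\theta\delta .
\]
Iterate $n$ times, using $(1+2\eps\theta)^n\le e^2$ and $n\theta\le1/\eps$.
\end{proof}

\section{Equating Stability: Pure Differential Privacy and Replicability}\label{sec:equiv}

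\subsection{Replicability Implies Pure DP}

\begin{theorem}[Replicability $\to$ pure DP]\label{thm:rep2dp}
Suppose a task on $d$-dimensional records has a $\rho$-replicable algorithm with $n$ records and failure probability $\beta$. Let $L=\min\{|\Y|,2d^n\}$. Then the task has an $(\eps,0)$-DP algorithm with $O(n\log(2L/\rho)/\eps)$ records and failure probability $\beta+6\rho$.
\end{theorem}
\begin{proof}
Draw a seed $r$, and let $E^r_y$ be the resulting effects. Call $y$ a candidate if $\tr E_y^r\ge3/4$. The traces sum to $d^n$, so there are at most $L$ candidates, and they do not depend on the data. Run the algorithm with seed $r$ on $u$ disjoint blocks. Output a candidate $y$ with probability proportional to $e^{\eps c_y/2}$, where $c_y$ counts the blocks that returned $y$. If there is no candidate, output a fixed value. This is the exponential mechanism~\cite{MT07}, so privacy follows from Lemma~\ref{lem:blocks}.

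Let $z_r$ be the most likely outcome on $\sigma^{\otimes n}$, and let $\pi_r$ be its probability. Since $\pi_r$ is at least the collision probability, $\E\pi_r\ge1-\rho$. Thus $z_r\notin G_\sigma$ with probability at most $\beta+\rho$, and $\pi_r<3/4$ with probability at most $4\rho$.

If $\pi_r\ge3/4$ then $z_r$ is a candidate, and $c_{z_r}\ge2u/3$ except with probability $e^{-u/72}$. In that case another candidate is chosen with probability at most $Le^{-\eps u/6}$. These two terms sum to at most $\rho$ for some $u=O(\log(2L/\rho)/\eps)$.
\end{proof}

\subsection{Pure DP Implies Small Spread}

\begin{definition}
The \emph{spread} of a measurement $E=\{E_y\}$ on a state $\omega$ is
\[
\spr_\omega(E)=\sum_y\tr\big(\omega\,|E_y-p_yI|\big),\qquad\text{where }p_y=\tr(E_y\omega).
\]
\end{definition}

For classical data, the spread is twice the expected total variation distance between the output distribution on a sample and its average over samples. It plays the role that perfect generalization plays in~\cite{BGH23}.

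Call a positive definite operator $E$ on $N$ records \emph{$\gamma$-flat} if for every $i$ there is an operator $Q_i$, acting as the identity on record $i$, with $e^{-\gamma}Q_i\preceq E\preceq e^\gamma Q_i$.

\begin{lemma}\label{lem:conc}
Let $E$ be $\gamma$-flat. Write $\langle X\rangle=\tr(X\sigma^{\otimes N})$ and $p=\langle E\rangle$. Then
\[
\langle E\rangle\langle E^{-1}\rangle\le(\cosh\gamma)^{2N}
\qquad\text{and}\qquad
\langle|E-pI|\rangle\le p\sqrt{e^{N\gamma^2}-1}.
\]
\end{lemma}
\begin{proof}
We prove the first inequality by induction on $N$, the case $N=0$ being trivial. Let $c=\cosh\gamma$. Define the arithmetic and harmonic means over the last record by
\[
\mathsf M(X)=\tr_N[(I\otimes\sigma)X],\qquad \mathsf H(X)=\mathsf M(X^{-1})^{-1}.
\]
The map $\mathsf M$ is positive and unital. Write $Q_N=Q\otimes I$ and $B=Q_N^{-1/2}EQ_N^{-1/2}$. The spectrum of $B$ lies in $[e^{-\gamma},e^\gamma]$, so $B+B^{-1}\preceq2cI$. Since $2c-x\le c^2/x$ for $x>0$,
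\[
\mathsf M(B)\preceq2cI-\mathsf M(B^{-1})\preceq c^2\,\mathsf H(B).
\]
Conjugating by $Q^{1/2}$ gives $\mathsf M(E)\preceq c^2\mathsf H(E)$.

Inversion reverses the operator order, so $\mathsf H$ is monotone. It is also homogeneous, and for $i<N$ the operator $\mathsf H(Q_i)$ acts as the identity on record $i$. Hence $\mathsf H(E)$ is $\gamma$-flat on $N-1$ records. By induction,
\[
\langle E\rangle\langle E^{-1}\rangle=\langle\mathsf M(E)\rangle\langle\mathsf H(E)^{-1}\rangle\le c^2\langle\mathsf H(E)\rangle\langle\mathsf H(E)^{-1}\rangle\le c^{2N}.
\]

For the second inequality, apply Cauchy--Schwarz to the spectral distribution of $E$:
\[
\langle|E-pI|\rangle^2\le\langle E\rangle\,\langle(E-pI)^2E^{-1}\rangle=p^2\big(p\langle E^{-1}\rangle-1\big).
\]
Finally, $\cosh^2\gamma\le e^{\gamma^2}$.
\end{proof}

\begin{corollary}\label{cor:spread}
Let $E$ be an $(\eps,0)$-DP measurement on $n$ records, and let $t\ge2$ be an integer. There is a measurement $\bar E$ on $tn$ records such that, for every $\sigma$, its outcome on $\sigma^{\otimes tn}$ has the same law as that of $E$ on $\sigma^{\otimes n}$, and its spread on $\sigma^{\otimes tn}$ is at most $\sqrt{e^{4\eps^2n/t}-1}$.
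\end{corollary}
\begin{proof}
Arrange the records in $n$ groups of size $t$, choose one record uniformly from each group, and apply $E$. This defines $\bar E$ and preserves the law of the outcome. Any two states are joined by a chain of neighbors, so pure privacy forces each $E_y$ to be zero or positive definite. We discard the zero effects.

Fix $y$ and a group. Let $F_a$ be the effect of $y$ conditioned on choosing record $a$ from this group. Different choices of $a$ hand neighboring states to $E$, so $F_a\preceq e^\eps F_{a'}$ for all $a,a'$. The operator $Q=\frac1{t-1}\sum_{a'\ne a}F_{a'}$ acts as the identity on record $a$, and $\bar E_y=\frac{t-1}tQ+\frac1tF_a$. Therefore
\[
(1-\eps/t)\,Q\preceq\bar E_y\preceq(1+2\eps/t)\,Q .
\]
So $\bar E_y$ is $(2\eps/t)$-flat. Apply Lemma~\ref{lem:conc} and sum over $y$.
\end{proof}

\subsection{Small Spread Implies Replicability}

\begin{algorithm}[Correlated sampling from a quantum state]\label{alg:cs}
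The input is one copy of a state $\omega$. The parameters are a measurement $E$ and a number $\eta\in(0,1)$.
\begin{enumerate}
\item Read the seed $r$ as independent uniform pairs $(y_j,t_j)\in\Y\times[0,1]$, for $j\ge1$.
\item For $j=1,\dots,\lceil|\Y|\ln(1/\eta)\rceil$, measure the spectral projector $P_j=\mathbf 1[E_{y_j}\ge t_j]$. If it accepts, stop and output $y_j$.
\item If none accepts, output a fixed value.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:cs}
For every $\omega$ there is a function $z_\omega$ of the seed such that $\Pr_r[z_\omega(r)=y]=\tr(E_y\omega)$ for all $y$, and Algorithm~\ref{alg:cs} outputs $z_\omega(r)$ except with probability $4\spr_\omega(E)+\eta$.
\end{theorem}
\begin{proof}
Let $p_y=\tr(E_y\omega)$ and $b_j=\mathbf 1[p_{y_j}\ge t_j]$. Let $J$ be the first index with $b_J=1$, and put $z_\omega(r)=y_J$. This is rejection sampling, so $y_J$ has law $p$ and $J$ is geometric with mean $|\Y|$. In particular, $J$ exceeds the number of iterations with probability at most $\eta$.

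Let $e_j=\tr(\omega|P_j-b_jI|)$. This is the probability that measuring $P_j$ on the \emph{undisturbed} state $\omega$ does not return $b_j$. For a fixed seed, Lemma~\ref{lem:gao} shows that the first $J$ measurements return $b_1,\dots,b_J$ except with probability $4\sum_{j\le J}e_j$.

For $x,p\in[0,1]$ we have $\int_0^1|\mathbf 1[x\ge t]-\mathbf 1[p\ge t]|\,dt=|x-p|$. Applying this to the eigenvalues of each $E_y$ gives $\E e_j=\spr_\omega(E)/|\Y|$. The event $\{J\ge j\}$ is independent of $(y_j,t_j)$, so
\[
\E\sum_{j\le J}e_j=\E[J]\cdot\E e_1=\spr_\omega(E).\qedhere
\]
\end{proof}

\begin{theorem}[Pure DP $\to$ replicability]\label{thm:dp2rep}
Suppose a task has an $(\eps,0)$-DP algorithm with $n$ records and failure probability $\beta$. For every $\rho\in(0,1)$, it has a $\rho$-replicable algorithm with $O(n+\eps^2n^2/\rho^2)$ records and failure probability $\beta+\rho/2$.
\end{theorem}
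\begin{proof}
Take $t=2+\lceil2048\eps^2n/\rho^2\rceil$ in Corollary~\ref{cor:spread}, so that $\bar E$ has spread at most $\rho/16$ on every $\omega=\sigma^{\otimes tn}$. Run Algorithm~\ref{alg:cs} with $\bar E$ and $\eta=\rho/4$. Each run returns $z_\omega(r)$ except with probability $\rho/2$, and $z_\omega(r)$ has the output law of the private algorithm.
\end{proof}

\section{Separating Stability: Pure States Can Be Released Privately}\label{sec:release}

We allow each record to consist of $s$ registers of dimension $d$. The case $s=1$ is item-level privacy. Larger $s$ is user-level privacy, in which all the copies held by one user may change at once.

\begin{theorem}\label{thm:release}
For all $m,s\ge1$ and $\beta,\delta\in(0,1)$, there is a completely $(\eps,\delta)$-DP channel on
\[
n=O\!\left(\left(\frac{m/s+\log(2/\delta)}{\eps}+\sqrt{\frac{m}{\eps\delta s}}\right)\log\frac2\beta\right)
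\]
records with the following property. If every register holds the same pure state $\psi$, the channel outputs $\psi^{\otimes m}$ with probability at least $1-\beta$, and otherwise outputs a flag $\bot$. It uses $\mathrm{poly}(n,s,\log d)$ gates.
\end{theorem}

\subsection{Algorithm}

For a set $U$ of registers, let $\Pi_U$ be the average of all permutations of $U$. This is the projector onto their symmetric subspace. We write $(ij)$ for the swap of registers $i$ and $j$.

\begin{algorithm}[Private release]\label{alg:release}
The input is $n$ records. Let $p=\eps/8$.
\begin{enumerate}
\item Keep each record independently with probability $p$. Let $U$ be the set of registers in the kept records.
\item If $|U|<2m$, output $\bot$. Otherwise output $\bot$ with probability $1/4$.
\item Measure $\{\Pi_U,I-\Pi_U\}$. If $\Pi_U$ accepts, output $m$ registers of $U$. Otherwise output $\bot$.
\end{enumerate}
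\end{algorithm}

The projection in Step 3 can be carried out with $O(|U|^2)$ controlled swaps of registers~\cite{BBD97}.

\subsection{Analysis}

Let $\Lambda_U(\omega)$ be obtained from $\Pi_U\omega\Pi_U$ by tracing out every register except $m$ registers of $U$. By symmetry it does not matter which $m$. The key step is that adding registers to $U$ can hardly create any new output.

\begin{lemma}\label{lem:sym}
Let $u=|U|\ge2m$, and let $B$ be a set of $s$ registers disjoint from $U$. For every state $\omega$, with any reference,
\[
\Lambda_{U\cup B}(\omega)\preceq_{8sm/u^2}2\Lambda_U(\omega).
\]
\end{lemma}
\begin{proof}
Fix the output registers $O\subseteq U$, with $|O|=m$.

\emph{Step 1: Adding one register.} Let $i\notin U$, and put
\[
v=u-m,\qquad T=\frac1v\sum_{j\in U\setminus O}(ij),\qquad W=\Pi_U-\Pi_{U\cup\{i\}} .
\]
The operator $W$ is a projector. We claim that
\begin{equation}\label{eq:angle}
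WT^2W=\frac{m+1}{u(u-m)}\,W .
\end{equation}
The operator $S=\Pi_U(ij)\Pi_U$ does not depend on $j\in U$. Splitting the permutations of $U\cup\{i\}$ into cosets gives $\Pi_{U\cup\{i\}}=(\Pi_U+uS)/(u+1)$, and hence $WSW=-W/u$. For distinct $j,j'\in U$ we have $(ij)(ij')=(jj')(ij)$ and $\Pi_U(jj')=\Pi_U$. Therefore
\[
\Pi_UT^2\Pi_U=\frac1v\,\Pi_U+\frac{v-1}v\,S .
\]
Multiplying by $W$ on both sides gives the coefficient $\frac1v-\frac{v-1}{uv}=\frac{m+1}{uv}$, which proves \eqref{eq:angle}.

\emph{Step 2: Adding $s$ registers.} Add the registers of $B$ one at a time, and let $T_\ell,W_\ell$ be the operators of Step 1 for the $\ell$th addition. The $W_\ell$ are mutually orthogonal projectors that sum to $\Pi_U-\Pi_{U\cup B}$. Define
\[
P=\Pi_{(U\cup B)\setminus O},\qquad R=P\,(\Pi_U-\Pi_{U\cup B}).
\]
Each $T_\ell$ is an average of permutations of $(U\cup B)\setminus O$, so $P=PT_\ell$. By \eqref{eq:angle}, $\|PW_\ell\|^2\le\|T_\ell W_\ell\|^2\le4m/u^2$. For a unit vector $\xi$, Cauchy--Schwarz gives
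\[
\|R\xi\|\le\sum_{\ell=1}^s\|PW_\ell\|\,\|W_\ell\xi\|\le\sqrt{4sm/u^2}.
\]

\emph{Step 3: Comparing the outputs.} We have $\Pi_{U\cup B}=P\Pi_U-R$. By \eqref{eq:split} with $\kappa=1$,
\[
\Pi_{U\cup B}\,\omega\,\Pi_{U\cup B}\preceq2P\Pi_U\omega\Pi_UP+2R\omega R^\dagger .
\]
The last term has trace at most $8sm/u^2$. Now trace out the registers outside $O$. Since $P$ is a projector acting only on those registers, the first term becomes at most $2\Lambda_U(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:release}]
It suffices to treat $\beta=1/2$. For smaller $\beta$, run the algorithm on $\lceil\log_2(1/\beta)\rceil$ disjoint blocks, return the first output that is not $\bot$, and apply Lemma~\ref{lem:blocks}. Choose $n\ge2$ of the stated order so that
\[
spn\ge8m,\qquad e^{-pn/16}\le\min\{\delta/2,1/4\},\qquad\frac{128m}{spn^2}\le\frac\delta2 .
\]
Fix a record, and let $B$ be its set of registers. Let $U$ be the set of registers kept from the \emph{other} records. Call $U$ large if $|U|\ge spn/4$, which implies $|U|\ge2m$. By a Chernoff bound, $U$ is large except with probability $e^{-pn/16}$.

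\emph{Accuracy.} Copies of a pure state pass the projection and are unchanged by it. So the algorithm outputs $\psi^{\otimes m}$ with probability at least $1/2$.

\emph{Privacy.} Let $\mathcal C_V$ be the channel implemented by Steps 2 and 3 on a kept set $V$. We claim that for large $U$,
\begin{equation}\label{eq:channel}
\mathcal C_{U\cup B}(\omega)\preceq_{128m/(sp^2n^2)}4\,\mathcal C_U(\omega).
\end{equation}
For the part of the output other than $\bot$, this follows from Lemma~\ref{lem:sym}. The effect of $\bot$ in $\mathcal C_V$ is $I-\frac34\Pi_V$, and $I-\frac34\Pi_{U\cup B}\preceq I\preceq4(I-\frac34\Pi_U)$. This proves \eqref{eq:channel}.

Let $\omega,\omega'$ be neighbors at the fixed record, and let $\mathcal N=\E_U\mathcal C_U$. This channel discards $B$, so $\mathcal N(\omega)=\mathcal N(\omega')$. The whole algorithm is $\A=(1-p)\mathcal N+p\,\E_U\mathcal C_{U\cup B}$. Apply \eqref{eq:channel} to large $U$, and charge the remaining $U$ to $\delta$. This gives
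\[
\A(\omega)\preceq_\delta(1+3p)\,\mathcal N(\omega)\preceq\frac{1+3p}{1-p}\,\A(\omega')\preceq e^\eps\A(\omega').\qedhere
\]
\end{proof}

\subsection{A Matching Lower Bound}

In the task $\Supp_{m,s}$, each record holds $s$ copies of $\ket V=|V|^{-1/2}\sum_{x\in V}\ket x$, for an unknown $V\subseteq[d]$ with $|V|\ge100m$. A good output is a list of $m$ elements that contains at least $m/2$ distinct members of $V$. Measuring $m$ registers produces at most $m/200$ repeats in expectation, so it solves the task with probability at least $0.99$.

\begin{theorem}\label{thm:opt}
Let $\delta\le\eps/10^4$ and $d\ge3m/\delta$. Every $(\eps,\delta)$-DP algorithm for $\Supp_{m,s}$ with failure probability at most $1/2$ uses $n\ge\frac1{14}\sqrt{m/(\eps\delta s)}$ records.
\end{theorem}
\begin{proof}
Suppose not, and let $K=\lceil2s(\eps n)^2\rceil+100m$. Then $K\le0.021\,m\eps/\delta$ and $d\ge100K$. Choose a uniformly random set $V$ of size $K$, a uniform $x\in V$, and a uniform $x'\notin V$. Let $V'=V\setminus\{x\}\cup\{x'\}$.

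On input $V$, accuracy implies that $x$ is listed with probability at least $m/(4K)$. Given $V'$, the element $x$ is uniform outside $V'$. So on input $V'$ it is listed with probability at most $m/(99K)$. The two records have trace distance
\[
\sqrt{1-(1-1/K)^{2s}}\le\sqrt{2s/K}\le1/(\eps n).
\]
Apply Lemma~\ref{lem:hybrid} to each triple $(V,x,x')$ and average. This yields the contradiction
\[
\frac m{4K}\le e^2\left(\frac m{99K}+\frac\delta\eps\right)\le e^2\left(\frac1{99}+0.021\right)\frac mK<\frac m{4K}.\qedhere
\]
\end{proof}

\subsection{Noisy Copies}

Algorithm~\ref{alg:release} rejects noisy inputs. We now show that the same dependence on $\delta$ is possible with constant noise. The theorem covers, for example, a pure state subjected to depolarizing noise of rate $1/3$.

\begin{theorem}\label{thm:noisy}
There is a completely $(\eps,\delta)$-DP channel on
\[
n=O\!\left(\Big(m+\log\frac1\beta\Big)\Big(\frac m{\beta^2}+\frac1\eps+\frac1{\sqrt{\eps\delta}}\Big)\right)
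\]
single-register records with the following property. If $\sigma$ has an eigenvector $\psi$ with eigenvalue at least $2/3$, then the output on $\sigma^{\otimes n}$ is within trace distance $\beta$ of $\psi^{\otimes m}$.
\end{theorem}

Fix a smooth, compactly supported function $h:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0.4]$ and $1$ on $[0.6,1]$. Let $g(x)=xh(x)$. For $f\in\{g,h\}$ and Hermitian $X,X'$,
\begin{equation}\label{eq:lip}
\|f(X)-f(X')\|=O(\|X-X'\|).
\end{equation}
This follows from Fourier inversion and the bound $\|e^{itX}-e^{itX'}\|\le|t|\,\|X-X'\|$.

\begin{algorithm}[Private release of one noisy copy]\label{alg:noisy}
The input is a block of $b\ge32/\eps$ records. Let $w=8/(\eps b)$.
\begin{enumerate}
\item Choose $o\in[b]$ uniformly, and let $X_o=\frac1{b-1}\sum_{j\ne o}(oj)$.
\item Set $f=g$ with probability $1/2$ and $f=h$ with probability $w$. Otherwise output $\bot$.
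\item Apply a two-outcome measurement whose accepting Kraus operator is $f(X_o)$. Output record $o$ if it accepts, and $\bot$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Let $b=\lceil C(m/\beta^2+1/\eps+1/\sqrt{\eps\delta})\rceil$ for a large constant $C$. Run Algorithm~\ref{alg:noisy} on $O(m+\log(1/\beta))$ blocks. Return the first $m$ outputs other than $\bot$, or $\bot$ if there are fewer.

\emph{Accuracy.} Decompose the state of record $o$ into eigenvectors of $\sigma$. Fix one, with eigenvalue $\lambda$, and let $\Omega$ purify the resulting state of the block. The swap $(oj)$ has expectation $\lambda$, and $(oj)(oj')$ has expectation $\lambda^2$ for $j\ne j'$. Hence $\|(X_o-\lambda)\Omega\|^2\le1/(b-1)$. Since $f$ is Lipschitz,
\[
\|f(X_o)\Omega-f(\lambda)\Omega\|=O(b^{-1/2}).
\]
We have $f(\lambda)\ge2/3$ for $\psi$, and $f(\lambda)=0$ for every other eigenvector. So a block accepts with probability at least $1/10$, and its output then has overlap $1-O(1/b)$ with $\psi$.

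The blocks are independent, so at least $m$ accept except with probability $\beta/2$. Their joint output is within trace distance $O(\sqrt{m/b})\le\beta/2$ of $\psi^{\otimes m}$.

\emph{Privacy.} By Lemma~\ref{lem:blocks} we may consider one block. Let $\omega,\omega'$ be neighbors at record $i$. Let $\Phi^f_o(\omega)$ be obtained from $f(X_o)\omega f(X_o)$ by tracing out all records except $o$. The part of the output other than $\bot$ is
\[
\Gamma(\omega)+\frac1{2b}\Phi_i^g(\omega)+\frac wb\Phi_i^h(\omega),
\qquad\text{where }\Gamma=\frac1b\sum_{o\ne i}\Big(\frac12\Phi_o^g+w\Phi_o^h\Big).
\]
We bound the three terms in turn.

For $o\ne i$, delete the term $(oi)$ from $X_o$. By \eqref{eq:lip} this moves $f(X_o)$ by $O(1/b)$, to an operator that does not act on record $i$. Apply \eqref{eq:split} with $\kappa=\eps/8$, once for $\omega$ and once for $\omega'$. We obtain
\[
\Gamma(\omega)\preceq_{O(1/(\eps b^2))}(1+\eps/8)^2\,\Gamma(\omega').
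\]

For the second term, $(ij)X_i(ij)=X_j$ implies $g(X_i)=h(X_i)X_i=\frac1{b-1}\sum_{j\ne i}(ij)\,h(X_j)$. By \eqref{eq:convex},
\[
\frac1{2b}\Phi_i^g(\omega)\preceq\frac1{2b(b-1)}\sum_{j\ne i}\Phi_j^h(\omega)\preceq\frac1{wb}\,\Gamma(\omega)=\frac\eps8\,\Gamma(\omega).
\]

The third term has trace at most $8/(\eps b^2)$. In total we lose a factor $(1+\eps/8)^3\le e^\eps$ and an additive term $O(1/(\eps b^2))\le\delta$.

It remains to treat $\bot$. Its effect $F$ satisfies $F\succeq I/4$, and by \eqref{eq:lip} it is within $O(1/b)$ of a Hermitian operator $F'$ that does not act on record $i$. For large $C$ this gives $e^{-\eps/2}F'\preceq F\preceq e^{\eps/2}F'$. So this part of the output changes by at most a factor $e^\eps$.
\end{proof}

\section{Separating Stability: Barriers to Replicability}\label{sec:sep}

Let $q\ge1$ and $d=2^q$. For $f:\{0,1\}^q\to\{\pm1\}$, let $\ket f=d^{-1/2}\sum_xf(x)\ket x$. In the task $\Fish_q$, each record is a copy of $\ket f$. A good output is a list of $k=2400$ vectors $v_1,\dots,v_k\in\{\pm1\}^d$ with
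\[
\frac1k\sum_{\ell=1}^k\frac{\langle v_\ell,f\rangle^2}d\ge\frac32 .
\]
For a fixed list and a uniformly random $f$, the left side has mean $1$. By Markov's inequality, a fixed list is good for at most a $2/3$ fraction of all $f$.

\begin{theorem}\label{thm:sep}
The following hold for every $q\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item $\Fish_q$ has an $(\eps,\delta)$-DP algorithm with $O(\log(2/\delta)/\eps)$ records and failure probability $0.1$. It outputs succinct descriptions of the $v_\ell$ in time $\mathrm{poly}(q,\log(2/\delta),1/\eps)$.
\item Every $0.1$-replicable algorithm with failure probability $0.2$ needs $\Omega(2^{q/2})$ records. Every $(1,0)$-DP algorithm with failure probability $0.1$ needs $\Omega(2^{q/4})$ records.
\item Suppose instead that each record holds $\lceil1/\delta\rceil$ copies of $\ket f$, and allow failure probability $0.2$. Then $O(\log(2/\delta))$ records suffice under complete $(1,\delta)$-DP, while $0.1$-replicability requires $\Omega(\delta2^{q/2})$ records.
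\end{enumerate}
\end{theorem}

\subsection{The Private Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(1)]
Let $j=\max\{3,\lceil\log_2(1/\delta)\rceil\}$ and $b=\lceil6j/\eps\rceil$. We use $k$ blocks of $b$ records and obtain one vector from each, as follows.

Draw $g:\{0,1\}^q\to\{\pm1\}$ from an efficient $2j$-wise independent family. With probability $1/4$, choose $a\in\{0,1\}^q$ uniformly. Otherwise choose a random record of the block, apply the diagonal unitary $g$ and then the Hadamard transform, and measure to obtain $a$. Output the vector $v(x)=g(x)(-1)^{a\cdot x}$, described by $(g,a)$.

Let $\nu$ be the law of $(g,a)$ when $a$ is uniform. Under $\nu$, the entries of $v$ are $2j$-wise independent. If the records have marginal states $\omega_1,\dots,\omega_b$, the density of the output with respect to $\nu$ is
\begin{equation}\label{eq:density}
\frac14+\frac3{4b}\sum_{i=1}^bZ_i,\qquad Z_i=v^{\mathsf T}\omega_iv .
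\end{equation}

\emph{Privacy.} The real part of $\omega_i$ is a real density matrix. So $Z_i$ is a convex combination of squares $\langle v,\xi\rangle^2$ for real unit vectors $\xi$. Khintchine's inequality gives $\E_\nu Z_i^j\le(2j-1)!!\le j^j$, and therefore
\[
\E_\nu(Z_i-2j)_+\le\frac{j^j}{(2j)^{j-1}}=2j\,2^{-j}.
\]
Neighbors differ in only one term of \eqref{eq:density}. Split that term as $\min\{Z_i,2j\}+(Z_i-2j)_+$. Both densities are at least $1/4$, so the first part costs a factor of at most $1+6j/b\le e^\eps$. The second part has mass at most $2^{-j}\le\delta$. Lemma~\ref{lem:blocks} extends the guarantee to all blocks.

\emph{Accuracy.} On copies of $\ket f$, every $Z_i$ equals $Z=\langle v,f\rangle^2/d$. We have $\E_\nu Z=1$, $\E_\nu Z^2=3-2/d$, and $\E_\nu Z^3\le15$. Under the output law, $Z$ thus has mean at least $7/4$ and second moment at most $15$. By Chebyshev's inequality, the average over $k$ blocks is below $3/2$ with probability at most $240/k=0.1$.
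\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:agree}
Let $\{E_y\}$ be any measurement on $n$ copies of $\ket f$, and let $p_y(f)$ be the probability of outcome $y$. For uniformly random $f$,
\[
\sum_y\Var_f\big(p_y(f)\big)\le\frac{16n^2}d .
\]
\end{lemma}
\begin{proof}
Let $\Psi=\ket f^{\otimes n}$. Let $O_x$ project onto the basis states in which $x$ appears an odd number of times. Then $\|O_x\Psi\|^2\le n/d$ and $\sum_xO_x\preceq nI$. Flipping $f(x)$ turns $\Psi$ into $\Psi-2O_x\Psi$, so it changes $p_y$ by $4(B_{xy}-A_{xy})$, where
\[
A_{xy}=\operatorname{Re}\langle E_y\Psi,O_x\Psi\rangle,\qquad B_{xy}=\langle O_x\Psi,E_yO_x\Psi\rangle .
\]
By Cauchy--Schwarz and $\sum_yE_y^2\preceq I$,
\[
\sum_{x,y}A_{xy}^2\le\frac nd\sum_{x,y}\|O_xE_y\Psi\|^2\le\frac{n^2}d\sum_y\|E_y\Psi\|^2\le\frac{n^2}d .
\]
The numbers $B_{xy}$ are nonnegative and $\sum_yB_{xy}=\|O_x\Psi\|^2$, so $\sum_{x,y}B_{xy}^2\le n^2/d$ as well. The Poincar\'e inequality on the cube bounds the sum of the variances by $\frac14\,\E_f\sum_{x,y}32(A_{xy}^2+B_{xy}^2)\le16n^2/d$.
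\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(2) and (3)]
Run a replicable algorithm with the same seed on independent random functions $f,f'$, obtaining outputs $y,y'$. If $y=y'$, then either $y'$ is bad for $f'$ or $y$ is good for $f'$. Since $y$ is independent of $f'$, we have $\Pr[y=y']\le0.2+2/3$.

For a fixed seed, these two runs agree with probability $\sum_y(\E_fp_y)^2$. Two runs on the same random $f$ agree with probability $\sum_y\E_fp_y^2$. Averaging Lemma~\ref{lem:agree} over the seed gives
\[
0.9\le0.2+\frac23+\frac{16n^2}d,
\]
so $n=\Omega(\sqrt d)$. The bound for pure privacy follows from Theorem~\ref{thm:dp2rep} with $\rho=0.1$.

For (3), the lower bound applies to the total number of copies. For the upper bound, release $m=k$ copies using Theorem~\ref{thm:release} with $s=\lceil1/\delta\rceil$ and $\beta=0.1$. Then run the algorithm of part (1) with blocks of size one, which does not affect its accuracy.
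\end{proof}

\section{Applications}

\subsection{Private Learning from Quantum Examples}

The \emph{quantum example} of a distribution $D$ on a finite set is $\ket D=\sum_z\sqrt{D(z)}\ket z$. In PAC learning, $z$ is a labeled point. Measuring $\ket D$ gives a sample from $D$, so Theorem~\ref{thm:release} immediately implies the following.

\begin{corollary}\label{cor:learn}
There is a constant $C$ with the following property. Suppose a task can be solved from $m$ classical samples or quantum examples with failure probability $\beta$. Then for every $n\ge Cm$, it can be solved from $n$ quantum examples with failure probability $\beta+0.01$ under complete $(1,Cm/n^2)$-DP. The transformation preserves polynomial running time.
\end{corollary}

A class of VC dimension $v$ can be PAC learned to error $\alpha$, with constant confidence, from $m=O(v/\alpha)$ samples~\cite{Han16}. The corollary makes every such class privately learnable, whatever its Littlestone dimension.

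Fingerprinting bounds are bypassed in the same way. Estimating $k$ one-way marginals to constant accuracy takes $m=O(\log k)$ samples. So $O(\log^2k)$ quantum examples suffice with $\delta=n^{-3/2}$, whereas classical private algorithms need $\widetilde\Omega(\sqrt k)$ samples~\cite{BUV14}.

\subsection{The Littlestone Barrier Returns at $\delta=\Theta(1/n^2)$}

\begin{theorem}\label{thm:ldim}
There is a constant $c>0$ such that the following holds. Suppose a class $H$ over a finite domain is PAC learned from $n$ quantum examples, with error and failure probability at most $c$. If the learner is $(1,c/n^2)$-DP or $0.01$-replicable, then $\log^*\Ldim(H)=\widetilde O(n^4)$.
\end{theorem}

We reduce to the classical lower bound, using four known results.
\begin{enumerate}
\item[(a)] Running an $(\eps,\delta)$-DP algorithm on $N$ samples drawn without replacement from $M$ is $\big(\frac NM(e^\eps-1),\frac NM\delta\big)$-DP~\cite[Section 2.2]{BGH23}.
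\item[(b)] Distributions on a finite set can be sampled with a shared seed so that any two samples disagree with probability at most twice the total variation distance~\cite[Section 2.5]{BGH23}.
\item[(c)] For constant $\beta$, a $0.01$-replicable algorithm with $M$ samples and failure probability $\beta$ yields a $(0.1,\delta)$-DP algorithm with $O(M\log(2/\delta))$ samples and failure probability $O(\beta\log(1/\beta))$~\cite[Theorem 3.1]{BGH23}. The reduction only uses the algorithm's outputs on disjoint blocks, so by Lemma~\ref{lem:blocks} it also applies to quantum data.
\item[(d)] A classical learner for $H$ with $M$ samples, error and failure probability $1/16$, and privacy $(0.1,O(1/(M^2\log M)))$ has $M=\Omega(\log^*\Ldim(H))$~\cite{ALMM19}.
\end{enumerate}
For a sharp threshold we first need to weaken the requirement on $\delta$ in (d).

\begin{lemma}\label{lem:classical}
There is a constant $c_0>0$ such that the following holds. If $H$ has a classical $(2,c_0/N)$-DP learner with $N$ samples and expected error at most $c_0$ on every realizable distribution, then $\log^*\Ldim(H)=\widetilde O(N^2)$.
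\end{lemma}
\begin{proof}
Subsample from $M=\lceil N^2/c_0\rceil$ examples. By (a), the resulting learner is $(\eps',\delta')$-DP with $\eps'=7N/M\le1$ and $\delta'=c_0/M$. Let $P_S$ be its output distribution on a dataset $S$. For numbers $a\ge b\ge0$,
\[
(\sqrt a-\sqrt b)^2\le2(a-e^{\eps'}b)_++2(e^{\eps'/2}-1)^2b .
\]
Summing over outputs shows that $\|\sqrt{P_S}-\sqrt{P_{S'}}\|_2^2\le4\delta'+\eps'^2$ for neighboring datasets. For \emph{independent} samples $S,S'$, the Efron--Stein inequality then gives
\[
\E\|\sqrt{P_S}-\sqrt{P_{S'}}\|_2^2\le M(4\delta'+\eps'^2)\le53c_0 .
\]
So the expected total variation distance between $P_S$ and $P_{S'}$ is at most $\sqrt{53c_0}$.

For small $c_0$, (b) turns this into a $0.01$-replicable learner. Its error exceeds $1/16$ with probability at most $16c_0$. Apply (c) with $\delta$ a sufficiently small inverse polynomial in $M$, and then apply (d).
\end{proof}

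\begin{proof}[Proof of Theorem~\ref{thm:ldim}]
Consider first a $(1,\delta)$-DP learner with $\delta=c/n^2$. Let $N=2n^2$. Define a classical learner that, given $N$ examples $S$ with empirical distribution $D_S$, simulates the quantum learner on $\ket{D_S}^{\otimes n}$.

For neighboring datasets, $\langle D_S|D_{S'}\rangle\ge\sum_z\min\{D_S(z),D_{S'}(z)\}\ge1-1/N$. The two quantum examples thus have trace distance at most $\sqrt{2/N}=1/n$. By Lemma~\ref{lem:hybrid}, the classical learner is $(2,e^2\delta)$-DP, and $e^2\delta=2e^2c/N$.

If $D$ is realizable then so is $D_S$, so the expected empirical error is at most $2c$. The expected true error is the probability of misclassifying a random example of $S$ after that example has been replaced by a fresh one. By privacy it is at most $2e^2c+e^2\delta$. For small $c$, Lemma~\ref{lem:classical} applies.

A replicable learner becomes, by (c), a $(1,c/n'^2)$-DP learner on $n'=\widetilde O(n)$ quantum examples with failure probability $O(c\log(1/c))$. After decreasing $c$, the first case applies.
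\end{proof}

Together with Theorem~\ref{thm:release}, this determines the cost of learning thresholds with no dependence on the domain size. At constant accuracy and $\eps=1$, it is $\Theta(\delta^{-1/2})$ quantum examples. By Lemma~\ref{lem:classical} and subsampling, it is $\Theta(\delta^{-1})$ classical samples.

\subsection{No Parameter Amplification for Quantum Data}

Classically, a $(0.1,c/n^3)$-DP algorithm with $n$ samples can be made $(1,\delta)$-DP with $O(n^2\log(1/\delta))$ samples, for every $\delta$~\cite[Section 6.2]{BGH23}. No such theorem holds for quantum data, even starting from a $\delta$ that is exponentially small in $n$.

\begin{corollary}\label{cor:amp}
For every constant $\beta>0$ and all sufficiently large $s$, there is a task with a completely $(0.1,1/s)$-DP algorithm that uses $O(\log s)$ records and has failure probability $\beta$. Every $(1,1/s^3)$-DP algorithm for this task with failure probability $1/2$ needs at least $s/14$ records.
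\end{corollary}
\begin{proof}
Take $\Supp_{1,s}$ with $d=3s^3$. Measuring one register solves it with certainty, so the upper bound is Theorem~\ref{thm:release} with $m=1$. The lower bound is Theorem~\ref{thm:opt}.
\end{proof}

\end{document}
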